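# Minimax Rates for Marginal Exposure Effects with Selection on Neighbors' Unobservables in a Large Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast marginal exposure responses can be learned from one network when outcomes may depend on the unobserved types that drive neighbors' treatment choices. We use the equilibrium selection model of Chen and Sasaki (2025), with normal instruments, and drop the restriction by which they exclude such dependence. On bounded-degree networks the minimax risk is $\exp\{-(\sigma+o(1))\sqrt{2q\log n}\}$. Here $\sigma$ is the standard deviation of the instrument index, and $q$ is the smallest number of neighbors whose treatments can rule out the exposure. For the share of treated neighbors, polynomial rates appear once degrees outgrow $\log n$. The risk is then $n^{-1/2+o(1)}$ if and only if the instruments explain at least half of the variance of the exposure. Strategic complementarity can move a network across this threshold.

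## 1 Introduction

Instrumental variables are increasingly used to study spillovers from self-selected treatments (e.g., DiTraglia et al., 2023; Hoshino and Yanagi, 2023; Vazquez-Bare, 2023; Wu, 2025). Little is known about the precision they can deliver when a node's outcome depends freely on the unobserved types of all its neighbors.

The issue arises sharply in Chen and Sasaki (2025, hereafter CS). Their marginal exposure response (MER) conditions on the resistances to treatment of a node and of its neighbors. The response they report, $\overline{MER}$, averages the neighbors' resistances out. Their formula (3.8) for this average evaluates a regression where the neighbors' propensity scores equal zero or one, which a logit equilibrium never reaches. For estimation they impose their Assumption 3.4(ii), under which the neighbors' resistances do not enter the MER. We ask what is lost without that assumption.

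One might expect the loss to grow with the number of neighbors, since each adds a propensity score that must approach the boundary. At the level of convergence exponents, we find that additional neighbors can reduce the loss and even remove it.

Our first result concerns small degrees. Call the *veto number* $q$ of an exposure the smallest number of neighbors whose treatments can make it impossible. The minimax risk is
$$\exp\big\{-(\sigma+o(1))\sqrt{2q\log n}\big\},$$
whatever the strength of the peer effect within the uniqueness region. "No treated neighbor" has $q=1$, whereas "at least one treated neighbor" has $q$ equal to the degree.

Our second result concerns the share of treated neighbors when degrees outgrow $\log n$. Let $R^2$ be the fraction of the variance of that share explained by the instruments. The risk is $n^{-1/2+o(1)}$ exactly when $R^2\ge1/2$. Below the threshold we attain $n^{-R^2+o(1)}$ and prove that every estimator loses a power of $n$. We do not determine the exact exponent there.

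This paper contributes to the study of selection with several unobserved thresholds. Lee and Salanié (2018) identify marginal responses by mixed partial derivatives, and identify their averages under full support. Hoshino and Yanagi (2023), Wu (2025) and CS develop related arguments for spillovers. Closest in spirit to our high-degree result is DiTraglia et al. (2023), who use large groups to control for the share of compliers under one-sided noncompliance and a random-coefficient model. We leave the dependence on neighbors' types unrestricted and give lower bounds valid for all estimators.

The paper also connects to identification at infinity (Heckman, 1990; Andrews and Schafgans, 1998). Khan and Tamer (2010) show that rates in such problems depend on relative tail conditions, and our threshold is a condition of that kind. Those studies have one selection equation, so neither the veto number nor the equilibrium appears. The minimax theory of Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) concerns network experiments in which treatment is assigned.

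Section 2 describes the model. Sections 3 and 4 construct the weights and the estimators. Section 5 states the minimax results, Section 6 applies them to two designs, and Section 7 concludes. Proofs are in the appendix.

## 2 Setup

We observe $(Y_i,D_i,Z_i)_{i\le n}$ on a nonrandom undirected network $A$ without loops or isolated nodes. Covariates are suppressed. Node $i$ has neighbors $N_i^\circ$ and degree $n_i$. Write $N_i=N_i^\circ\cup\{i\}$, $k=\max_in_i$ and $W_{ij}=A_{ij}/n_i$. The node's private type is $\nu_i$ and its resistance is $V_i=\Lambda(\nu_i)$, where $\Lambda$ is the logistic distribution function.

### 2.1 Outcome Production

The exposure $T_i$ consists of $D_i$ and an arbitrary known function of $D_{N_i^\circ}$, and $Y_i=Y_i(T_i)$.

**Assumption 2.1 (Outcomes).** *Each $Y_i(t)\in[-1,1]$ is a measurable function of the pairs $(\nu_j,\varepsilon_j)$ within path distance two of $i$. The shocks $\varepsilon_j$ are i.i.d. uniform on $[0,1]^2$ and independent of $(Z,\nu)$.*

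These functions are unknown and may vary with $i$, $t$ and $n$.

### 2.2 Treatment Choice

As in CS, the equilibrium log-odds $L$, propensity scores $P$ and treatments satisfy
$$L=Z+\lambda W\Lambda(L),\qquad P=\Lambda(L),\qquad D_i=\mathbb 1\{\nu_i\le L_i\},\tag{2.1}$$
where $Z_i$ is the instrument index.

**Assumption 2.2 (First Stage).** *The $\nu_i$ are i.i.d. standard logistic. The $Z_i$ are i.i.d. $N(\mu,\sigma^2)$ with $\sigma>0$, independent of $\nu$. Moreover, $\rho:=|\lambda|/4<1$.*

Normal instruments are also the simulation design of CS. The last condition makes (2.1) a contraction. We treat $(\mu,\sigma,\lambda)$ as known until Corollary 5.1. Let $\varphi$, $f$ and $f_B$ denote the densities of $Z_i$, $L$ and the subvector $L_B$.

### 2.3 The Target

Fix a set $\mathcal I$ of nodes and exposures $t_i$ such that
$$\{T_i=t_i\}=\{D_i=1,\ D_{N_i^\circ}\in\mathcal D_i\},\qquad \emptyset\ne\mathcal D_i\subsetneq\{0,1\}^{N_i^\circ}.$$
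The case $D_i=0$ is symmetric. Let $\overline{MER}_i(p)=E[Y_i(t_i)\mid V_i=p]$, and let $K$ be a smooth probability density with compact support in $(0,1)$. The target and its minimax risk are
$$\theta=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\int\overline{MER}_i(p)K(p)\,dp,\qquad \mathcal E_n=\inf_{\hat\theta}\sup E|\hat\theta-\theta|,$$
with the supremum taken over the outcome functions. Because $K$ has compact support, a node's own treatment causes no boundary problem.

**Assumption 2.3 (Sizes).** *$|\mathcal I|=n^{1-o(1)}$ and $k=n^{o(1)}$.*

Assumptions 2.1–2.3 are maintained throughout. Constants $c,C>0$ do not depend on $n$ or $i$, and all $o(\cdot)$ terms are uniform over $i\in\mathcal I$.

## 3 Identification

### 3.1 Weighting the Neighbors' Types

Take an integrable function $\omega(\ell,d)$ on $\mathbb R^{N_i^\circ}\times\{0,1\}^{N_i^\circ}$ that vanishes for $d\notin\mathcal D_i$. Write $d_j(v,\ell)=\mathbb 1\{v_j\le\ell_j\}$ and $\dot K=(K\circ\Lambda)'$, and define
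$$a_\omega(v)=\int\omega(\ell,d(v,\ell))\,d\ell,\qquad w_i=-\frac{D_i\,\dot K(L_i)\,\omega(L_{N_i^\circ},D_{N_i^\circ})}{f_{N_i}(L_{N_i})}.\tag{3.1}$$

**Lemma 3.1 (Weighting).** *We have $E[w_iY_i]=E[Y_i(t_i)K(V_i)a_\omega(\nu_{N_i^\circ})]$. This differs from $\int\overline{MER}_i\,K$ by at most $E|1-a_\omega(\nu_{N_i^\circ})|$.*

The results of this section are proved in Appendix A.1. The task is now to bring $a_\omega$ close to one while keeping $\omega$ where the data lie.

### 3.2 General Exposure Mappings

**Definition 3.1 (Veto Number).** *The veto number $q_i$ is the smallest size of a set $J\subseteq N_i^\circ$ for which some $d^*\in\{0,1\}^J$ agrees with no element of $\mathcal D_i$.*

In the language of Boolean functions, this is the size of a smallest certificate of non-membership in $\mathcal D_i$ (Buhrman and de Wolf, 2002). It satisfies $1\le q_i\le n_i$.

**Example 3.1.** "At least one treated neighbor" has $q_i=n_i$. "Exactly $\tau$ treated neighbors" has $q_i=\min(\tau,n_i-\tau)+1$. ∎

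Our first weights use a sparse grid in the manner of Smolyak (1963). Fix a smooth nondecreasing $\zeta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For an integer $s\ge1$, define the partition of unity
$$\zeta_{-s}(v)=1-\zeta(v+s),\qquad \zeta_u(v)=\zeta(v-u+1)-\zeta(v-u)\ \ (|u|<s),\qquad \zeta_s(v)=\zeta(v-s+1).$$
Let $\mathcal U=\{u\in\{-s,\dots,s\}^{N_i^\circ}:|u|_1<q_is\}$. Each $u\in\mathcal U$ has fewer than $q_i$ coordinates equal to $\pm s$. We can therefore choose $d^u\in\mathcal D_i$ with $d^u_j=0$ where $u_j=s$ and $d^u_j=1$ where $u_j=-s$.

**Proposition 3.1 (Cell Weights).** *The function*
$$\omega^{\square}(\ell,d)=\sum_{u\in\mathcal U:\,d^u=d}\ \prod_j(-1)^{d_j}\zeta_{u_j}'(\ell_j)$$
*satisfies $0\le a_{\omega^\square}\le1$, with $a_{\omega^\square}(v)=1$ whenever $|v|_1<q_is-k$. On its support, $|\ell|_\infty\le s+1$ and $|\ell|_2^2\le q_is^2+3ks$.*

### 3.3 The Share of Treated Neighbors

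Let $H_i=\sum_{j\in N_i^\circ}D_j$ and $\mathcal D_i=\{d:\sum_jd_j=\tau_i\}$. If the propensity scores rise far enough, the count passes through $\tau_i$ for almost every configuration of types. Our second weights record this crossing, using a version of the Margulis–Russo formula (Margulis, 1974; Russo, 1981).

**Proposition 3.2 (Crossing Weights).** *Let $f^x$, $|x|\le x_0$, be densities on $\mathbb R^n$, and let $\Pr_x$ denote probability when $L\sim f^x$ independently of $\nu$. Suppose that $\partial_xf^x=\sum_{j\le n}h_{x,j}$, where each $h_{x,j}$ is integrable in $(x,\ell)$ and $\int h_{x,j}\,d\ell_j=0$. For $d\in\mathcal D_i$ set*
$$\omega^\times(\ell_{N_i^\circ},d)=\sum_{j\in N_i^\circ}d_j\int_{-x_0}^{x_0}\!\int h_{x,j}(\ell)\,d\ell_{(N_i^\circ)^c}\,dx.$$
*Then*
$$1-a_{\omega^\times}(\nu_{N_i^\circ})=\Pr\nolimits_{x_0}(H_i<\tau_i\mid\nu)+\Pr\nolimits_{-x_0}(H_i\ge\tau_i\mid\nu).$$

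With many neighbors, a small shift in each propensity score already makes the right side negligible.

## 4 Estimation

Both estimators have the form $\hat\theta=|\mathcal I|^{-1}\sum_{i\in\mathcal I}w_iY_i$, with $w_i$ as in (3.1). The *cell estimator* uses $\omega^\square$ with $s=\lfloor(1-\epsilon)\sigma\sqrt{2\log n/q_i}\rfloor$, where $\epsilon$ tends to zero sufficiently slowly.

The *crossing estimator* tilts the instruments in the direction that moves $H_i$ most cheaply. Let $\bar p$ be the unique solution of $\bar p=E\Lambda(Z_1+\lambda\bar p)$, and set
$$g(z)=\Lambda(z+\lambda\bar p)-\bar p,\qquad\kappa=E\Lambda'(Z_1+\lambda\bar p),\qquad M=(I-\lambda\kappa W)^{-1}W.$$
With $c_l=\sqrt{n_i}\,M_{il}$, define
$$S_i=\sum_lc_l\,g(Z_l),\qquad\alpha_i=\operatorname{Var}S_i,\qquad U_i=n_i^{-1/2}\sum_{j\in N_i^\circ}(D_j-P_j).$$
To first order, $S_i$ and $U_i$ are the explained and unexplained parts of the normalized count.

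Let $\varphi_y\propto e^{yg}\varphi$ be the tilted density, and let $f^x$ be the density of $L$ when the $Z_l$ are independent with densities $\varphi_{xc_l}$. Put
$$b_y(z)=-\frac1{\varphi_y(z)}\int_{-\infty}^z\partial_y\varphi_y,\qquad z(\ell)=\ell-\lambda W\Lambda(\ell),\qquad G=(I-\lambda W\Lambda')^{-1},$$
where $\Lambda'=\operatorname{diag}(\Lambda'(\ell_l))$. With the vector field $\mathbf b_x=(c_lb_{xc_l}(z_l(\ell)))_{l\le n}$, take
$$h_{x,j}=-\partial_{\ell_j}\{f^x\,(G\mathbf b_x)_j\}.$$
The crossing estimator uses the trimmed weight
$$\omega=\zeta(\bar u+1-|U_i|)\,\omega^\times,\qquad x_0^2=\frac{2\log n}{\alpha_i},\qquad\bar u^2=\frac{2\kappa\alpha_i\log n}{\alpha_i+\kappa}.$$

## 5 Econometric Theory

### 5.1 Network Properties

In equilibrium, a weight can depend on every instrument in the network. The first proposition shows that this costs only a power of $k$. Gradients of $w_i$ are taken in $L_{N_i}$ with $D$ held fixed.

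**Proposition 5.1 (Variance).** *Suppose the weights are continuously differentiable, and let $\mathcal V=\max_{i\in\mathcal I}E[w_i^2+|\nabla w_i|_2^2]$. Then $\operatorname{Var}\hat\theta\le Ck^4\mathcal V/|\mathcal I|$.*

Define the first-stage coefficient of determination of the exposure by $R_i^2=\operatorname{Var}E[H_i\mid Z]/\operatorname{Var}H_i$.

**Assumption 5.1 (High Degree).**

(i) *$\min_jn_j\ge ck$ and $k/\log n\to\infty$.*

(ii) *$\mathcal D_i=\{d:\sum_jd_j=\tau_i\}$ with $\tau_i=n_i\bar p+o(\sqrt{k\log n})$.*

(iii) *$R_i^2\to R^2$ uniformly over $i\in\mathcal I$.*

Part (ii) includes all counts within any fixed number of standard deviations of the mean.

**Proposition 5.2 (First-Stage Fit).** *Under Assumption 5.1(i),*
$$R_i^2=\frac{\alpha_i}{\alpha_i+\kappa}+o(1),\qquad\alpha_i=\{\bar p(1-\bar p)-\kappa\}\,\Gamma_i,\qquad\Gamma_i=n_i\sum_lM_{il}^2\in[c,C].$$

Both propositions are proved in Appendix A.2. The factor $\Gamma_i$ is a squared social multiplier, and equals one when $\lambda=0$.

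### 5.2 Asymptotic Properties

**Theorem 5.1 (Small Degrees).** *Suppose that $q_i=q$ for all $i\in\mathcal I$ and that $k^2=o(q\log n)$. Then*
$$\mathcal E_n=\exp\big\{-(\sigma+o(1))\sqrt{2q\log n}\big\},$$
*and the cell estimator attains this rate.*

The growth condition holds on every bounded-degree network, where nodes can be grouped by veto number. For a share of treated neighbors bounded away from zero and one on a regular network, $q\asymp k$ and the condition reads $k=o(\log n)$. No polynomial rate is possible in that whole range. The next theorem covers the other side of $\log n$.

**Theorem 5.2 (Large Degrees).** *Under Assumption 5.1,*
$$n^{-\frac12+3\kappa(\frac12-R^2)_+-o(1)}\ \le\ \mathcal E_n\ \le\ n^{-\frac12+(\frac12-R^2)_++o(1)},$$
*and the crossing estimator attains the upper bound. In particular, $\mathcal E_n=n^{-1/2+o(1)}$ if and only if $R^2\ge1/2$.*

**Remark 5.1 (On the Lower Bounds).** Both lower bounds hold even if all the functions $\overline{MER}_i$ are known to equal one common constant. A parametric model for $\overline{MER}$ therefore cannot replace a restriction on the neighbors' types. The constructions set all other potential outcomes to zero. Hence the bounds also apply to marginal exposure effects, which are differences of two responses, with the slower of the two rates.

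**Remark 5.2 (On Pointwise Responses).** If the $\overline{MER}_i$ are uniformly Lipschitz, Theorem 5.1 also holds for their average at a fixed $p\in(0,1)$. Take $K$ to be a kernel with bandwidth $\exp(-\sigma\sqrt{2q\log n})$. This multiplies $\mathcal V$ by only $n^{o(1)}$, so the proof is unchanged.

Finally, suppose that $Z_i=\mu+\sigma\tilde Z_i$, where $\tilde Z_i\sim N(0,1)$ is observed and $\vartheta=(\mu,\sigma,\lambda)$ is unknown.

**Corollary 5.1 (Estimated First Stage).** *Suppose that $|\hat\vartheta-\vartheta|\le n^{-1/2+o(1)}$ with probability tending to one. Round $\hat\vartheta$ to the grid $n^{-1/2}\mathbb Z^3$ and use it in place of $\vartheta$. The two estimators then attain the upper bounds of Theorems 5.1 and 5.2 in probability.*

The proofs are in Appendix A.3.

## 6 Implications for Two Designs

**Exposure to any treated neighbor.** CS compare the direct effect of import competition in commuting zones with and without a treated neighbor. Among nodes of degree $m$, these two effects have veto numbers $m$ and $1$. On a bounded-degree network, their log-risks thus differ by the factor $\sqrt m$. The effect without a treated neighbor is the one that relies more on Assumption 3.4(ii). This comparison is asymptotic: the leading term in Theorem 5.1 exceeds $n^{-1/2}$ only when $\log n>8q\sigma^2$.

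**The share of treated neighbors.** On a union of cliques of size $k+1$, the eigenvalues of $W$ are $1$ and $-1/k$, which gives $\Gamma_i\to(1-\lambda\kappa)^{-2}$. On a $k$-regular network without four-cycles, the rows of $W^r$ have norm at most $\sqrt2/k$ for $r\ge2$, which gives $\Gamma_i\to1$.

Take $\mu=-1$ and $\sigma=2$, as in the simulations of CS, and let $\lambda=2$. Then $\bar p=1/2$ and $\kappa\approx0.151$. Proposition 5.2 gives $R^2\approx0.57$ on the cliques and $R^2\approx0.39$ without four-cycles. With identical preferences, instruments and degrees, the first network permits the exponent $1/2$ and the second does not.

## 7 Conclusion

Averaging out the neighbors' resistances is a problem of identification at infinity. Its difficulty is set by the veto number at small degrees, and by the first-stage fit of the exposure at large degrees. The exact exponent for $R^2<1/2$ and the case $k\asymp\log n$ remain open. So do efficient computation of the weights, the polynomial dependence on $k$, and inference.

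## Appendix A: Proofs and Auxiliary Results

Facts (F1)–(F4) are stated in Appendix A.4. For a matrix, $\|\cdot\|_\infty$ is the maximum absolute row sum and $\|\cdot\|_2$ is the spectral norm. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

### A.1 Proofs for the Identification Results

**Proof of Lemma 3.1.** The weight vanishes unless $T_i=t_i$, so $w_iY_i=w_iY_i(t_i)$. Condition on $(\nu,\varepsilon)$ and integrate over $L_{N_i}$, which cancels the density. The integral over $\ell_i$ is $-\int_{\nu_i}^\infty\dot K=K(V_i)$, and the remaining integral is $a_\omega$. The bound follows from $|Y_i(t_i)|\le1$, $EK(V_i)=1$ and the independence of the types. ∎

**Proof of Proposition 3.1.** We have $-\int_v^\infty\zeta_u'=\zeta_u(v)$ for $u\ne s$, and $\int_{-\infty}^v\zeta_u'=\zeta_u(v)$ for $u\ne-s$. By the choice of $d^u$,
$$a_{\omega^\square}(v)=\sum_{u\in\mathcal U}\prod_j\zeta_{u_j}(v_j).$$
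The same sum over all $u$ equals one, and a nonzero term has $|u|_1\le|v|_1+k$. This proves the first two claims. On the support, $|\ell-u|_\infty\le1$ for some $u\in\mathcal U$. Hence $|\ell|_2^2\le s|u|_1+2|u|_1+k\le q_is^2+3ks$. ∎

**Proof of Proposition 3.2.** Fix $\nu$ and regard $D_j$ and $H_i$ as functions of $\ell$. Then
$$\Pr\nolimits_{x_0}(H_i\ge\tau_i\mid\nu)-\Pr\nolimits_{-x_0}(H_i\ge\tau_i\mid\nu)=\sum_j\iint h_{x,j}\,\mathbb 1\{H_i\ge\tau_i\}\,d\ell\,dx.$$
A bounded function that does not depend on $\ell_j$ integrates to zero against $h_{x,j}$. This removes all $j\notin N_i^\circ$. For $j\in N_i^\circ$, write
$$\mathbb 1\{H_i\ge\tau_i\}=\mathbb 1\{H_i-D_j\ge\tau_i\}+D_j\mathbb 1\{H_i=\tau_i\}.$$
The first term does not depend on $\ell_j$. The contributions of the second terms add up to $a_{\omega^\times}$. ∎

### A.2 Proofs for the Network Properties

The map $z(\ell)$ is a smooth bijection with Jacobian $G^{-1}$, so $f=\prod_l\varphi(z_l)/\det G$. Also $|z(\ell)-\ell|_\infty\le4$.

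Entrywise, $|G|\le\sum_{r\ge0}\rho^rW^r$. Conjugation by $\operatorname{diag}(\sqrt{n_j})$ makes $W$ symmetric with norm one. Hence $\|G\|_\infty\le C$ and $\|G\|_2\le C\sqrt k$. With $\iota_j$ the $j$th unit vector,
$$\partial_jG=\lambda\Lambda''(\ell_j)\,GW\iota_j\iota_j'G,\qquad\partial_j\log\det G=\lambda\Lambda''(\ell_j)(GW)_{jj}.\tag{A.1}$$

**Lemma A.1.** (i) *For all $\ell\in\mathbb R^{N_i}$,*
$$\log f_{N_i}(\ell)\ge-\frac{|\ell|_2^2}{2\sigma^2}-Ck(1+|\ell|_\infty),\qquad|\partial_j\log f_{N_i}(\ell)|\le Ck(1+|\ell|_\infty).$$
(ii) *If $\min_jn_j\ge ck$ and $\ell_i\in\operatorname{supp}\dot K$, then $f_{N_i}(\ell)\ge f_{N_i^\circ}(\ell_{N_i^\circ})\exp\{-C(1+|\ell_{N_i^\circ}|_\infty)\}$.*

**Proof.** (i) Let $B=N_i$ and fix $z_{B^c}$. Given $\ell_B$, the equilibrium equations indexed by $B^c$ determine $\ell_{B^c}$ by contraction, and the others determine $z_B$. Thus $\ell_B\mapsto z_B$ is a smooth bijection.

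The derivative of $\ell$ in $\ell_B$ consists of the $B$-columns of $\tilde G=(I-\lambda\Pi W\Lambda')^{-1}$, where $\Pi$ projects onto the coordinates in $B^c$. By contraction, perturbing $\ell_B$ moves no coordinate of $\ell$ by more than the sup norm of the perturbation. The Jacobian $Q=I-\lambda(W\Lambda'\tilde G)_{BB}$ of the bijection therefore satisfies $\|Q-I\|_\infty\le\rho$. Differentiating its formula gives $\|\partial_jQ\|_\infty\le C$. It follows that
$$\det Q\ge(1-\rho)^{k+1},\qquad|\partial_j\log\det Q|=|\operatorname{tr}(Q^{-1}\partial_jQ)|\le Ck.$$
The conditional density of $L_B$ is $\det Q\prod_{j\in B}\varphi(z_j)$, with $|z_j-\ell_j|\le4$. It obeys both bounds uniformly in $z_{B^c}$, and both survive averaging over $z_{B^c}$.

(ii) Vary $\ell_i$ over $\mathbb R$ with the other $n-1$ coordinates fixed. Each $z_l$ with $l\in N_i^\circ$ moves by at most $C/k$, and no $z_l$ outside $N_i$ moves. By (A.1) and $\int|\Lambda''|\le1$, $\log\det G$ moves by at most $C$. The conditional density of $L_i$ is thus $\varphi(\ell_i-\lambda(WP)_i)$ up to a factor $\exp\{\pm C(1+|\ell_{N_i^\circ}|_\infty)\}$. Average over the coordinates outside $N_i$. ∎

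**Proof of Proposition 5.1.** Given $Z$, summands at path distance greater than four are independent. Hence $E\operatorname{Var}(\hat\theta\mid Z)\le Ck^4\mathcal V/|\mathcal I|$.

Next, $E[w_iY_i\mid Z]=F_i(L_{N_i})$, where
$$F_i(\ell)=\sum_dw_i(\ell,d)\,y_d(\ell),\qquad y_d(\ell)=E[Y_i(t_i)\mathbb 1\{d(\nu_{N_i},\ell)=d\}].$$
Let $\pi_d(\ell)$ be the probability of the pattern $d$. The function $y_d$ is Lipschitz and $|y_d|\le\pi_d$. Since $\Lambda'\le\min(\Lambda,1-\Lambda)$, also $|\partial_jy_d|\le\pi_d$ almost everywhere. Jensen's inequality gives $E|\nabla F_i|_2^2\le Ck\mathcal V$.

Each coordinate of $L$ enters at most $k+1$ of the $F_i$. By (F1) and the chain rule,
$$\operatorname{Var}\sum_iF_i\le C\sup_\ell\|G\|_2^2\,(k+1)\sum_iE|\nabla F_i|_2^2\le Ck^3|\mathcal I|\mathcal V.\qquad∎$$

**Lemma A.2.** *Define $e_i$ by $(H_i-n_i\bar p)/\sqrt{n_i}=S_i+U_i+e_i$, and let $\kappa_i=\operatorname{Var}(U_i\mid Z)$. Both are functions of $Z$. Under Assumption 5.1(i), for all $p\ge2$,*
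$$\|e_i\|_p\le Cp/\sqrt k,\qquad\|\kappa_i-\kappa\|_p\le C\sqrt{p/k}.$$

**Proof.** For $r\ge1$, the entries of $W^r$ are at most $C/k$. Therefore
$$|M_{lm}|\le C/k,\qquad\|M\|_\infty\le C,\qquad\textstyle\sum_mM_{lm}^2\le C/k.\tag{A.2}$$
Set $g_l=g(Z_l)$ and $\xi_l=\Lambda'(Z_l+\lambda\bar p)-\kappa$. These are bounded, centered and Lipschitz in $Z_l$. Let $\Delta=WP-\bar p\mathbf 1$ and $\Delta^0=Mg$, so that $e_i=\sqrt{n_i}(\Delta_i-\Delta_i^0)$. For a random vector, write $[X]_p=\max_l\|X_l\|_p$.

Since $P_l=\Lambda(Z_l+\lambda\bar p+\lambda\Delta_l)$, we have $|P_l-\bar p-g_l|\le\rho|\Delta_l|$. Thus $[\Delta]_p\le[Wg]_p+\rho[\Delta]_p$, and (F2) gives $[\Delta]_p\le C\sqrt{p/k}$. The second claim follows from $\kappa_i=\sum_lW_{il}\{\kappa+\xi_l+O(|\Delta_l|)\}$.

A second-order expansion and the identity $\Delta^0=Wg+\lambda\kappa W\Delta^0$ yield, with coordinatewise products,
$$\Delta-\Delta^0=\lambda W\{(\kappa+\xi)(\Delta-\Delta^0)\}+\lambda W(\xi\Delta^0)+W\,O(\Delta^2).$$
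Because $|\lambda(\kappa+\xi_l)|\le\rho$, we obtain $[\Delta-\Delta^0]_p\le C[W(\xi\Delta^0)]_p+Cp/k$.

Consider the $j$th coordinate of $W(\xi\Delta^0)$, namely $F=\sum_{l,m}W_{jl}M_{lm}\xi_lg_m$. Only terms with $l=m$ contribute to its mean, so $|EF|\le C/k$. Its derivatives are
$$\partial_mF=W_{jm}\xi_m'\Delta_m^0+g_m'\sum_lW_{jl}M_{lm}\xi_l.$$
By (F2) and (A.2), $\big\||\nabla F|_2\big\|_p^2\le\sum_m\|\partial_mF\|_p^2\le Cp/k^2$. Now (F1) gives $\|F\|_p\le Cp/k$, which proves the first claim. ∎

**Proof of Proposition 5.2.** Lemma A.2 gives $\operatorname{Var}E[H_i\mid Z]=n_i\{\alpha_i+o(1)\}$ and $E\operatorname{Var}(H_i\mid Z)=n_i\{\kappa+o(1)\}$. Since $\Lambda'=\Lambda(1-\Lambda)$, we have $\operatorname{Var}g(Z_1)=\bar p(1-\bar p)-\kappa$. The upper bound on $\Gamma_i$ follows from (A.2). The lower bound follows from $W=M(I-\lambda\kappa W)$, $\|W\|_2\le C$ and $\sum_lW_{il}^2=1/n_i$. ∎

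For the crossing estimator, define
$$r_x=\frac{f^x}{f}=\frac{e^{xS_i}}{Ee^{xS_i}},\qquad\Xi=k^Ce^{C|Z|_\infty},\qquad\Omega=\int_{-x_0}^{x_0}E[r_x\Xi\mid L_{N_i^\circ}]\,dx,$$
and let $\mathcal A=\{H_i=\tau_i,\ |U_i|\le\bar u+1\}$.

**Lemma A.3.** *Under Assumption 5.1, the functions $h_{x,j}$ satisfy the hypotheses of Proposition 3.2. For $n$ and $C$ large, $|\omega^\times|\le f_{N_i^\circ}\Omega$ and $|w_i|+|\nabla w_i|_2\le\mathbb 1_{\mathcal A}\Omega$.*

**Proof.** By (A.2), $|xc_l|\le1$ for large $n$. For $|y|\le1$, the ratio $\varphi_y/\varphi$ is bounded above and below. The function $\partial_y\varphi_y=(g-\int g\varphi_y)\varphi_y$ integrates to zero. The boundedness of the normal Mills ratio on each tail then gives $|b_y|\le C$. The identity $\partial_y\varphi_y=-(b_y\varphi_y)'$ gives $|b_y'|+|b_y''|\le C(1+z^2)$.

The same identity shows that the tilted law of $Z$ solves the continuity equation with velocity $\mathbf b_x$. In the coordinates $\ell$ the velocity is $G\mathbf b_x$, so $\partial_xf^x=\sum_jh_{x,j}$. This velocity is bounded and $f^x$ has Gaussian tails, so $\int h_{x,j}\,d\ell_j=0$.

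Each first or second partial derivative of $z(\ell)$ has at most $k+1$ nonzero entries, all bounded. Together with (A.1), this bounds the first two derivatives of $\log f^x$ and of $(G\mathbf b_x)_j$ by $k^C(1+|z|_\infty)^C$. Hence $|h_{x,j}|+|\partial_mh_{x,j}|\le f\,r_x\Xi$. After enlarging $C$, integration yields $|\omega^\times|+|\nabla\omega^\times|_2\le f_{N_i^\circ}\Omega$.

The trimming factor has bounded gradient. By Lemma A.1, dividing by $f_{N_i}$ and differentiating contribute a further factor of at most $k^C\exp(C|L_{N_i^\circ}|_\infty)$. This factor can be moved inside the conditional expectation and absorbed into $\Xi$. ∎

### A.3 Proofs for the Asymptotic Results

**Lemma A.4.** *Let $m_i=m_i(\nu_{N_i^\circ})\in[-1,1]$ satisfy $Em_i\ge\delta>0$, and let $\bar m_i=E[m_i\mid Z,D]$. Suppose that $\sum_{i\in\mathcal I}\mathbb 1\{T_i=t_i\}\bar m_i^2\le1/4$ with probability at least $1/2$. Then $\mathcal E_n\ge c\delta/k^2$.*

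**Proof.** Use the first coordinate of $\varepsilon_j$ as a mark. Call $i$ *active* if its mark is the largest within distance two. This has probability $\pi_i\ge1/(k^2+1)$, and active nodes have disjoint neighborhoods. Put $\delta'=\delta/(k^2+1)$.

We compare two laws. In both, $Y_i(t_i)\in\{-1,1\}$ for $i\in\mathcal I$ is generated using the second coordinate of $\varepsilon_i$, and all other potential outcomes are zero.

- Under the first law, all signs are fair.
- Under the second, an active node has conditional mean $\delta'm_i/(\pi_iEm_i)$, and an inactive node has a fair sign.

The multiplier of $m_i$ is at most one. The two laws give $\overline{MER}_i\equiv0$ and $\overline{MER}_i\equiv\delta'$, respectively.

The marks, $Z$ and $D$ have the same distribution under both laws. Given them, the $\nu_j$ are independent. The observed signs are therefore independent, with means at most $|\bar m_i|$ in absolute value. The conditional Kullback–Leibler divergence of the second law from the first is at most $\sum_i\mathbb 1\{T_i=t_i\}\bar m_i^2$. By Pinsker's inequality, the total variation distance is at most $\frac12+\frac12\sqrt{1/8}<\frac34$. Apply (F4). ∎

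**Proof of Theorem 5.1.** Write $\Sigma=\sigma\sqrt{2q\log n}$. Since $q\le k$, the growth condition gives $k=o(\Sigma)$, $\Sigma=o(\log n)$, $\Sigma/q\to\infty$ and $k\Sigma/q=o(\log n)$.

*Upper bound.* Fix $\epsilon\in(0,1)$, so that $s=\lfloor(1-\epsilon)\Sigma/q\rfloor$ and $ks=o(\log n)$. Since $Ee^{(1-\epsilon)|\nu_1|}<\infty$, Lemma 3.1 and Proposition 3.1 bound the bias by
$$\max_i\Pr(|\nu_{N_i^\circ}|_1\ge qs-k)\le C_\epsilon^k\,e^{-(1-\epsilon)qs}=e^{-(1-\epsilon)^2\Sigma+o(\Sigma)}.$$
At most $3^k$ terms of $\omega^\square$ are nonzero at any point, so $|\omega^\square|+|\nabla\omega^\square|_2\le C^k$. Its support has volume at most $(2s+2)^k$. Lemma A.1(i) and Proposition 3.1 now give
$$\mathcal V\le\exp\{qs^2/(2\sigma^2)+Cks\}\le n^{(1-\epsilon)^2+o(1)}.$$
By Proposition 5.1, the standard deviation is at most a negative power of $n$. This is negligible beside $e^{-\Sigma}=n^{-o(1)}$. Let $\epsilon\downarrow0$.

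*Lower bound.* For each $i\in\mathcal I$, take $J$ and $d^*$ from Definition 3.1 with $|J|=q$. For $j\in J$ define
$$(X_j,x_j)=\begin{cases}(-\log V_j,\,-\log P_j)&\text{if }d_j^*=1,\\(-\log(1-V_j),\,-\log(1-P_j))&\text{if }d_j^*=0.\end{cases}$$
The $X_j$ are independent standard exponentials. Almost surely, $D_j=d_j^*$ if and only if $X_j>x_j$.

We have $x_j\le|Z_j-\mu|+C$. The sum $\sum_J|Z_j-\mu|$ is $\sqrt q$-Lipschitz and has mean at most $\sigma q$. Set $B=\Sigma+C'q$ with $C'$ large. By (F1) and a union bound, with probability at least $1/2$,
$$\textstyle\sum_{j\in J}x_j\le B\quad\text{for every }i\in\mathcal I.\tag{A.3}$$

Let $\chi$ be the survival function of a sum of $q$ independent uniform variables on $[0,1]$. It equals one on $(-\infty,0]$. Its weak derivative $\chi^{(q)}$ is the $q$th difference of a step function, so it is bounded by $2^q$ and supported on $[0,q]$. Define
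$$m_i=\delta(-1)^q\,e^{\sum_JX_j}\,\chi^{(q)}\Big(\sum_JX_j-B\Big),\qquad\delta=(2e)^{-q}e^{-B}.$$
Then $|m_i|\le1$. The exponential factor cancels the density of $(X_j)$, and $q$ integrations give
$$E[m_i\mathbb 1\{X_j>y_j\text{ for all }j\in J\}]=\delta\,\chi\Big(\sum_Jy_j-B\Big),\qquad y\in[0,\infty)^J.\tag{A.4}$$
In particular, $Em_i=\delta$.

A pattern in $\mathcal D_i$ differs from $d^*$ on a nonempty set $J'\subseteq J$. The indicator of its restriction to $J$ is
$$\prod_{J\setminus J'}\mathbb 1\{X_j>x_j\}\prod_{J'}\big(\mathbb 1\{X_j>0\}-\mathbb 1\{X_j>x_j\}\big).$$
Expand this product and condition on $Z$ satisfying (A.3). By (A.4), each term integrates against $m_i$ to $\pm\delta$, and the signs cancel. Thus $\bar m_i=0$ whenever $T_i=t_i$. Lemma A.4 yields $\mathcal E_n\ge c\delta/k^2=e^{-\Sigma-o(\Sigma)}$. ∎

**Proof of Theorem 5.2.** We drop the index $i$ from $S$, $U$, $H$ and $\tau$. By Proposition 5.2, $R^2\in(0,1)$ and $\alpha_i\to\alpha$, where $R^2=\alpha/(\alpha+\kappa)$.

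*Step 1: a typical event.* Choose $p$ with $\log n\ll p\ll\sqrt{k\log n}$. Lemma A.2, Markov's inequality and the normal tail bound give an event $\mathcal G$, determined by $Z$, with the following properties. Its complement has probability smaller than every power of $n$. On $\mathcal G$,
$$\frac{H-\tau}{\sqrt{n_i}}=S+U+o(\sqrt{\log n}),\qquad\kappa_i=\kappa+o(1),\qquad|Z|_\infty\le(\log n)^{2/3}.\tag{A.5}$$
In particular, $\Xi=n^{o(1)}$ on $\mathcal G$.

For $|y|\le C\sqrt{\log n}$ we have $|y|^3/\sqrt k=o(\log n)$. Hence (F2) and (A.2) give, uniformly in such $y$,
$$Ee^{yS}=n^{o(1)}e^{\alpha y^2/2},\qquad E[e^{yU}\mid Z]=n^{o(1)}e^{\kappa y^2/2}\ \text{ on }\mathcal G.\tag{A.6}$$
Consequently, for $0\le u\le C\sqrt{\log n}$,
$$\Pr(|U|\ge u\mid Z)\le n^{o(1)}e^{-u^2/(2\kappa)}\ \text{ on }\mathcal G.\tag{A.7}$$
Each fixed moment of $r_x$ and of $\Xi$ is bounded by a power of $n$. By Hölder's inequality, $\mathcal G^c$ contributes $o(n^{-2})$ to each probability and moment bounded below, and we discard it.

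*Step 2: bias.* On $\mathcal G\cap\{H<\tau\}$ we have $S+U\le o(\sqrt{\log n})$. Taking $y=R^2x_0$ in (A.6),
$$\Pr\nolimits_{x_0}(H<\tau)\le n^{o(1)}E[r_{x_0}e^{-y(S+U)}\mathbb 1_{\mathcal G}]\le n^{o(1)}e^{-\alpha x_0y+(\alpha+\kappa)y^2/2}=n^{-R^2+o(1)}.$$
The same bound holds for $\Pr_{-x_0}(H\ge\tau)$.

The conditional law of $D_{N_i^\circ}$ given $Z$ depends only on $L_{N_i^\circ}$. So Lemma A.3, (A.7) and $Er_x=1$ bound the effect of trimming:
$$E|a_\omega-a_{\omega^\times}|\le\int_{-x_0}^{x_0}E[r_x\Xi\,\mathbb 1\{|U|>\bar u\}]\,dx\le n^{-R^2+o(1)}.$$
By Proposition 3.2 and Lemma 3.1, the bias is at most $n^{-R^2+o(1)}$.

*Step 3: variance.* Lemma A.3, Jensen's inequality and the same conditioning give
$$E[w_i^2+|\nabla w_i|_2^2]\le4x_0^2\sup_{|x|\le x_0}E[\mathbb 1_{\mathcal A}r_x^2\Xi^2].$$
On $\mathcal G\cap\mathcal A$, (A.5) gives $S^2=U^2+o(\log n)$. Therefore
$$r_x=n^{o(1)}e^{xS-\alpha x^2/2}\le n^{o(1)}e^{U^2/(2\alpha)}.$$
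Apply this to one of the two factors $r_x$. Splitting the range of $|U|$ into unit intervals and using (A.7), we find on $\mathcal G$ that
$$E\big[e^{U^2/(2\alpha)}\mathbb 1\{|U|\le\bar u+1\}\mid Z\big]\le n^{o(1)}\exp\Big\{\frac{\bar u^2}2\Big(\frac1\alpha-\frac1\kappa\Big)_+\Big\}=n^{(1-2R^2)_++o(1)}.$$
The other factor $r_x$ has mean one, so $\mathcal V\le n^{(1-2R^2)_++o(1)}$. Proposition 5.1 and Step 2 prove the upper bound.

*Step 4: lower bound.* Lemma A.4 with $m_i\equiv1/(2\sqrt n)$ gives $\mathcal E_n\ge n^{-1/2-o(1)}$. Now suppose $R^2<1/2$, fix $\epsilon\in(0,1)$, and set
$$\gamma=1-3\kappa(1-2R^2),\qquad y=\sqrt{(1+\epsilon)\gamma\log n/3},$$
$$X=n_i^{-1/2}\sum_{j\in N_i^\circ}(1-2V_j),\qquad m_i=\mathbb 1\{X>y\}.$$
Since $\operatorname{Var}(1-2V_j)=1/3$, (F3) gives $Em_i=n^{-(1+\epsilon)\gamma/2+o(1)}$.

Given $(Z,D)$, the $V_j$ are independent and uniform on $[0,P_j]$ or $[P_j,1]$. Hence $E[1-2V_j\mid Z,D]=D_j-P_j$, and $E[X\mid Z,D]=U$.

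Given $Z$, the quantity $\operatorname{Var}(X\mid Z,D)$ is an average of bounded independent terms, with mean $1/3-\kappa_i$. By (F2), it equals $1/3-\kappa+o(1)$ outside an event whose probability is smaller than every power of $n$. We discard that event too. For $\eta=3y/\gamma$, Chernoff's bound and (F2) give
$$\bar m_i^2\le n^{o(1)}\exp\{-2\eta y+2\eta U+\eta^2(1/3-\kappa)\}.$$

On $\mathcal G\cap\{H=\tau\}$, (A.5) lets us replace $U$ by $R^2U-(1-R^2)S$ at the cost of a factor $n^{o(1)}$. Since $R^4\kappa+(1-R^2)^2\alpha=R^2\kappa$, (A.6) yields
$$E[\mathbb 1\{T_i=t_i\}\bar m_i^2]\le n^{o(1)}\exp\{-2\eta y+\eta^2\gamma/3\}=n^{-1-\epsilon+o(1)}.$$
By Markov's inequality, Lemma A.4 applies, and $\mathcal E_n\ge n^{-(1+\epsilon)\gamma/2-o(1)}$. Let $\epsilon\downarrow0$, noting that $\gamma/2=\frac12-3\kappa(\frac12-R^2)$. ∎

**Proof of Corollary 5.1.** With probability tending to one, the rounded estimate belongs to a nonrandom set of $n^{o(1)}$ grid points $\vartheta'$ within $n^{-1/2+o(1)}$ of $\vartheta$. For each such point, let $(L',D',Y')$ be generated from the same $(\tilde Z,\nu,\varepsilon)$ with parameter $\vartheta'$, and let $w_i'$ be the corresponding weight.

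The target is unchanged. The bias and variance bounds above hold uniformly over $\vartheta'$, because their constants are locally uniform and $\bar p$, $\kappa$ and $\Gamma_i$ are locally Lipschitz in the parameter.

The feasible estimator uses $w_i'(L',D)$ in place of $w_i'(L',D')$. The event $|\tilde Z|_\infty\le\log n$ has probability tending to one, and on it contraction gives $|L-L'|_\infty\le n^{-1/2+o(1)}$. Both $\log\Lambda$ and $\log(1-\Lambda)$ are 1-Lipschitz. So, on this event and for every pattern $d$,
$$\Pr(\{D_{N_i}=d\}\triangle\{D'_{N_i}=d\}\mid\tilde Z)\le n^{-1/2+o(1)}\Pr(D'_{N_i}=d\mid\tilde Z).$$
The two estimators therefore differ there by at most $n^{-1/2+o(1)}\mathcal V^{1/2}$ in $L^1$. This is also our bound on the standard deviation. Summing these two stochastic errors over the grid points costs a factor $n^{o(1)}$, while the bias bound is uniform. ∎

### A.4 Auxiliary Propositions

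**(F1)** Let $Z\sim N(\mu\mathbf 1,\sigma^2I)$, and let $F(Z)$ be integrable and locally Lipschitz. For $p\ge2$, $\|F-EF\|_p\le C\sigma\sqrt p\,\big\||\nabla F|_2\big\|_p$ (Pisier, 1986). If $F$ is $b$-Lipschitz, then $\Pr(F>EF+y)\le e^{-y^2/(2b^2\sigma^2)}$ for $y>0$ (Boucheron, Lugosi and Massart, 2013).

**(F2)** Let $X$ be a sum of independent centered variables bounded by $b_l$. Hoeffding's inequality gives $\Pr(|X|>y)\le2e^{-y^2/(2|b|_2^2)}$, and hence $\|X\|_p\le C\sqrt p\,|b|_2$. Taylor's theorem gives $|\log Ee^{yX}-y^2\operatorname{Var}(X)/2|\le C|y|^3\sum_lb_l^3$.

**(F3)** Let the $X_l$ be i.i.d., bounded and centered, with variance $v>0$. If $y\to\infty$ and $y=o(\sqrt m)$, then $\log\Pr(m^{-1/2}\sum_{l\le m}X_l>y)\sim-y^2/(2v)$ (Dembo and Zeitouni, 1998, Theorem 3.7.1).

**(F4)** If two laws have targets $\delta$ apart and total variation distance $\mathrm{TV}$, every estimator has mean absolute error at least $\delta(1-\mathrm{TV})/4$ under one of them. Moreover, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Tsybakov, 2009, Chapter 2). The two-point method and the rounding device of Corollary 5.1 are due to Le Cam.
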